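# Predicting the Greedy Heuristic for Assortment Optimization under a Mixture of Two Multinomial Logits Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the greedy heuristic for assortment optimization under a mixture of multinomial logit models. It starts from the empty assortment and repeatedly makes the most profitable addition or removal of one product. With $n$ products and one customer type, it reaches an optimal assortment within $2n$ iterations. We show that with two customer types and rational data written in binary, deciding whether it ends at an optimal assortment is PSPACE-complete. It is PSPACE-hard even to distinguish instances where it ends at an optimal assortment from instances where it collects at most a $6/n$ fraction of the optimal expected revenue. The heuristic always collects a $1/n$ fraction, so this separation is the widest possible up to a constant. On some instances, it stays at or below the $6/n$ fraction for $2^{\Omega(n)}$ iterations and then reaches the optimum. Our instances use exponentially small preference weights.

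---

Assortment problems under a mixture of multinomial logit models are often handled by pairing a heuristic with an upper bound. The heuristic proposes a set of products, and the bound shows how much revenue this set can be missing. Feldman and Topaloglu (2015) obtain such a bound by separating the customer types and penalizing disagreements among their assortments. They pair it with a greedy heuristic that adds or removes one product at a time. On the 27,000 instances in the October 2013 version of their paper, the reported gap between the two never exceeds 0.83%.

This approach treats the heuristic as the easy side of the comparison. However, a heuristic that removes products can return to the same product many times. We ask how hard it is to determine the expected revenue that the heuristic ends with, either by running it or by any other method. With one customer type the question is easy. With two types, the objective depends on only four linear functions of the assortment, and the optimum has a fully polynomial time approximation scheme. One might expect the question to remain easy.

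We show that two customer types are enough for the heuristic to simulate any computation that uses polynomial space. The outcome of that computation decides whether the heuristic ends at the optimum or loses almost all of the revenue. Unless $\mathrm{PSPACE}=\mathrm{P}^{\mathrm{NP}}$, no polynomial time algorithm can tell these outcomes apart, even with free calls to an exact integer programming solver. On the same instances, the upper bound with zero penalties is within a factor of $1+5/n$ of the optimum. The difficulty in evaluating the gap therefore comes from the heuristic.

The proof begins at an assortment where the two types generate different expected revenues. A small product with an intermediate revenue hurts one type and helps the other. If these effects cancel to first order, then the remaining objective is a linear function plus the product of two linear functions, and the heuristic traces a path in the plane. We make this path repeat a prescribed sequence of moves exponentially many times. We then give some of the products nearly identical twins. The choice between a product and its twin evaluates a Boolean gate while barely changing the path.

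Our contributions are as follows. 1) We prove that deciding whether the heuristic ends at an optimal assortment is PSPACE-complete with two customer types. 2) We prove that the hardness persists when the two outcomes differ by a factor of $n/6$. The number of types and the order of this factor are both best possible. 3) We give instances where stopping after any subexponential number of iterations loses a factor of $n/6$ relative to letting the heuristic finish.

Section 1 discusses earlier work, and Section 2 states the main result. Section 3 shows how to join separate paths in the plane, and Section 4 uses this tool to repeat a path. Section 5 places a computation on the repeated path. Section 6 transfers the construction to two customer types, and Section 7 concludes.

## 1 Literature Review

Talluri and van Ryzin (2004) solve the assortment problem with one customer type. Bront et al. (2009) show that the problem with many types is NP-hard and propose a greedy heuristic. Rusmevichientong et al. (2014) show NP-hardness with two types, and Désir et al. (2022) give an approximation scheme for any fixed number of types. Upper bounds and strong formulations are studied by Feldman and Topaloglu (2015), Kunnumkal (2015) and Şen et al. (2018). Pham and Mai (2024) give a guarantee for a greedy method in terms of the spread of the revenues. Closest to our question, Farias et al. (2011) point out that local search with additions and exchanges might take exponentially many steps, and they cap the number of exchanges to prevent this. We know of no earlier superpolynomial lower bound for the heuristic studied here with a fixed number of customer types.

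Much more is known about local search on general quadratic functions of binary variables. Haken and Luby (1988) construct exponentially long steepest descents. The work of Papadimitriou et al. (1990) and Schäffer and Yannakakis (1991) shows that finding the local optimum reached from a given start is PSPACE-hard. Recent work restricts the graph of interactions among the variables. Kaznatcheev and Vazquez Alferez (2025) obtain exponential steepest ascents at pathwidth two, and Kaznatcheev and Volgering (2026) make all ascents exponential at pathwidth three. Kaznatcheev (2026) shows that steepest ascent is fast when the vertex cover number is bounded. Our restriction is of a different kind. All products may interact, but only through four aggregates, so we cannot assign separate interactions to separate pairs of variables.

We borrow two general ideas. The first is a chain of gadgets in which each gadget runs a smaller one twice. It appears in Haken and Luby (1988) and, in the plane, in the lower bound of Vattani (2011) for the $k$-means method. The second is to show that an algorithm's output is PSPACE-hard by making the algorithm iterate a circuit. Fearnley and Savani (2015) do so for the simplex method, and Roughgarden and Wang (2016) prove PSPACE-hardness for the $k$-means method.

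## 2 Problem Formulation and Main Result

There are $n$ products and a set $G$ of customer types. Product $j$ has revenue $r_j$. A customer is of type $g$ with probability $\alpha^g$, and this type gives product $j$ the preference weight $v_j^g$. All data are nonnegative rational numbers written in binary. For an assortment $x\in\{0,1\}^n$, let

$$R^g(x)=\frac{\sum_j r_jv_j^gx_j}{1+\sum_j v_j^gx_j},\qquad F(x)=\sum_{g\in G}\alpha^gR^g(x),\qquad Z^*=\max_xF(x).$$

The upper bound with zero penalties is $\hat Z=\sum_g\alpha^g\max_xR^g(x)$.

The *greedy heuristic* starts at $x=0$. In each iteration, it changes the one coordinate that increases $F$ the most. It stops when no single change increases $F$. We record two elementary facts for comparison with the main result.

**Lemma 1** *The greedy heuristic ends with an expected revenue of at least $Z^*/n$. With one customer type, it ends at an optimal assortment after at most $2n$ iterations.*

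*Proof.* The expected revenue of an assortment is at most the sum of the expected revenues of its products when offered alone. Hence the best single product earns at least $Z^*/n$.

Now take one type, and ignore products with zero weight. If the current expected revenue is $R$, then adding $j$ helps exactly when $r_j>R$, and removing $j$ helps exactly when $r_j<R$. Since $R$ increases, a removed product never returns. At the final assortment $x$, we have $R=\sum_jv_j(r_j-R)x_j\ge\sum_jv_j(r_j-R)x'_j$ for every assortment $x'$. This inequality rearranges to $F(x')\le R$. $\square$

A second customer type changes the situation completely.

**Theorem 2** *For every language in PSPACE, there is a polynomial time algorithm that maps each word to an instance with two equally likely customer types and $\hat Z\le(1+5/n)Z^*$, such that the following hold under every tie breaking rule.*

*(i) If the word is in the language, then the greedy heuristic ends at an optimal assortment.*

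*(ii) Otherwise, it ends with an expected revenue of at most $6Z^*/n$, where $n>6$.*

*In particular, with two customer types and ties broken by smallest index, deciding whether the greedy heuristic ends at an optimal assortment is PSPACE-complete.*

Membership in PSPACE is immediate, because both running the heuristic and enumerating all assortments take polynomial space. The next four sections construct the reduction.

## 3 Linking Paths in the Plane

We first work with a simpler objective. For $a,W\in\mathbb Q^2$, let $Q(W)=W_1W_2$ and $\langle a,W\rangle=a_1W_2+a_2W_1$. We use $\|\cdot\|$ for the maximum norm. A *planar instance* has an initial position $W^0$ and a set of *items*, where item $j$ has a vector $a_j=(s_j,t_j)$ and a constant $c_j$. Its objective is

$$\sum_jc_jx_j+Q\Big(W^0+\sum_ja_jx_j\Big).\tag{1}$$

An item is *admissible* if $s_j>0$ and $|t_j|\le3s_j$. Section 6 turns admissible items into products.

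A *state* is a pair $(x,W)$, where $x$ records which items are in and $W$ is a position in the plane. Each item has two *moves*, addition ($\sigma=1$) and removal ($\sigma=-1$). In any state, exactly one of them is *available*. A move changes the position to $W+\sigma a_j$, and its *gain* is

$$\sigma\big(c_j+\langle a_j,W\rangle\big)+Q(a_j).\tag{2}$$

We use (2) for unavailable moves as well. A *strict step* is an available move whose gain is positive and exceeds that of every other available move.

We fix the following vectors and linear functions:

$$P=(1,-2),\quad P'=(2,-1),\quad U=(1,2),\qquad y(W)=\frac{2W_1-W_2}{4},\quad y'(W)=\frac{W_1-2W_2}{4}.$$

They satisfy $\langle P,W\rangle=-4y(W)$, $Q(P)=-2$, $y(P)=1$, $y'(P)=5/4$, $y(U)=0$ and $y'(U)=-3/4$. The reflection $(W_1,W_2)\mapsto(-W_2,-W_1)$ preserves $Q$ and the norm. It exchanges $P$ with $P'$ and $y$ with $y'$.

It is easier to design paths if the position is occasionally allowed to jump. A *leg* is a sequence of one or more states joined by strict steps. A *script* is a sequence of legs, each beginning with the same $x$ with which the previous leg ends. The position may change arbitrarily between legs.

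A script with $M$ legs is *confined along $y$* with *margin* $\mu>0$ if there are closed intervals $I_1\subseteq\dots\subseteq I_M$, all containing zero, with two properties:

- At every position of leg $i$ except the last, $y(W)\in I_i$.
- At the last position of leg $i$, the distance from $y(W)$ to $I_i$ is at least $\mu$.

An integer $K\ge\mu$ is a *bound* for the script if all positions and item vectors have norm at most $K$, all intervals lie in $[-K,K]$, and $|c_j|\le K^2$ for all $j$.

Confinement lets new items detect the end of a leg and carry out the jump. Let $D_i$ and $E_i$ be the first and last positions of leg $i$, and set $D_{M+1}=0$. Let $\delta_i=D_{i+1}-E_i$ for $1\le i\le M$, and let $\delta_i=0$ for $i\le0$. Define

$$L=\left\lceil\frac{500(M+2)^2K^2}{\mu}\right\rceil,\quad \underline y_i=\min I_i-\frac{i\mu}{2M},\quad\overline y_i=\max I_i+\frac{i\mu}{2M},\quad\gamma_i=\frac58+\frac{i+2}{4(M+2)}.$$

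We introduce the $3M+3$ *new* items in Table 1 and call the others *old*. The new items and their reflections are admissible, since $\|\delta_i\|\le2K$ and $L\ge4K$. The last two columns of the table are explained in the proof below.

| Item | Range | Vector | Constant | Addition | Removal |
|---|---|---|---|---|---|
| $A_i$ | $1\le i\le M$ | $3LP$ | $12L\overline y_i-18L^2$ | $-3z-9$ | $3z$ |
| $B_i$ | $1\le i\le M$ | $LP$ | $4L\underline y_i+2L^2$ | $-z$ | $z-1$ |
| $C_i$ | $-2\le i\le M$ | $2LP+\delta_i$ | $8L^2(1-\gamma_i)$ | $-2z-2\gamma_i$ | $2z-4+2\gamma_i$ |

Table 1: The new items and their approximate gains, in units of $4L^2$, when $y(W)$ is close to $zL$.

**Lemma 3** *Consider a script with $M$ legs that is confined along $y$ with margin $\mu$ and bound $K$. Start at position $D_1-(3M+6)LP$, with the new items out and the old items as at the beginning of the script. There is a single leg from this state with the following properties.*

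*(a) It adds all items $A_i$ and then $C_{-2},C_{-1},C_0$, which brings it to $D_1$. For $i=1,\dots,M$, it then follows leg $i$ of the script and moves to $D_{i+1}$ by one of the sequences*

$$E_i\xrightarrow{-A_i}E_i-3LP\xrightarrow{+C_i}D_{i+1}-LP\xrightarrow{+B_i}D_{i+1},$$

$$E_i\xrightarrow{+B_i}E_i+LP\xrightarrow{-A_i}E_i-2LP\xrightarrow{+C_i}D_{i+1}.$$

*The first applies when $y(E_i)$ is above $I_i$, and the second when it is below.*

*(b) Whenever a new item moves, its gain exceeds the gains of both moves of every old item.*

*(c) In the last state, every available move of a new item has negative gain.*

*(d) Adding a new item has negative gain at every position $W$ with $\|W\|\le K$ and $y(W)\in I_1$.*

*Proof.* Suppose that $\|W\|\le100(M+2)L$ and $|y(W)-zL|\le K$. By (2), the gain of a new item differs from $4L^2$ times its entry in Table 1 by at most $4K\|W\|+30LK$. The gain of an old item differs from zero by at most the same amount. In units of $4L^2$, this error is smaller than $1/(4(M+2))$. Thus, every difference of at least $1/(2(M+2))$ in the table gives a strict inequality between the true gains.

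Within each of the classes $A$, $B$ and $C$, the additions have distinct gains, and so do the removals. For $A$ and $B$, the vectors are equal and the constants are strictly monotone in $i$. For $C$, we use the error estimate. The smallest index is preferred when removing an $A$, adding a $B$ or adding a $C$. Since $5/8\le\gamma_i\le7/8$, the table gives the following strict steps whenever the indicated move is available:

- For $z\le-9$, add an $A$.
- For $z\in\{-6,-4\}$ with every $A$ in, or for $z\in\{-3,-2\}$, add a $C$.
- For $z=-1$, add a $B$.
- For $z=1$, remove an $A$.

Each of these moves also beats both moves of every old item. The first two rules give the initial segment in (a).

When $\|W\|\le K$, we can take $z=0$. All moves of new items then have negative gain, except possibly the removal of an $A_i$ and the addition of a $B_i$. The exact gains of these two moves are

$$12L\,\big(y(W)-\overline y_i\big)\qquad\text{and}\qquad4L\,\big(\underline y_i-y(W)\big).\tag{3}$$

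Part (d) follows.

Suppose inductively that, at the start of leg $i$, the items of class $A$ that are in and the items of classes $B$ and $C$ that are out are those with indices $i,\dots,M$. Before the last position of this leg, we have $\underline y_i<y(W)<\overline y_i$. Every available move of a new item therefore has negative gain, and the steps of leg $i$ remain strict.

At $E_i$, one of the gains in (3) is at least $2L\mu$ and the other is negative. The gain of an old item is at most $4K^2<2L\mu$. Hence the first move of the appropriate sequence in (a) is strict. The rules above give the other two moves, which completes the induction and proves (a) and (b).

The last position is zero, every $A$ is out and every $B$ is in. Neither move in (3) is available, so (c) holds. $\square$

## 4 Doubling the Number of Repetitions

Lemma 3 uses up three items for each jump. To obtain an exponentially long path, we need to restore these items using fewer jumps than they carry out. We do so by jumping to a position where all of them are removed in one leg.

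Call a script *closed* if it ends with the same $x$ with which it begins. A closed script can be repeated.

**Lemma 4** *Consider a closed script with $M$ legs that is confined along $y$ by a single interval $I$, with margin $\mu$ and bound $K$. By introducing $6M+6$ admissible items, initially out, we can obtain a closed script with two legs such that the following hold.*

*(a) The old items make the steps of the given script twice, at the same positions, and make no other steps.*

*(b) Whenever a new item moves, its gain exceeds the gains of both moves of every old item.*

*(c) The script is confined along $y'$ by a single interval containing $[-K,K]$, with margin $K$ and a bound that is $O(M^3K^2/\mu)$.*

*(d) Adding a new item has negative gain at every position $W$ with $\|W\|\le K$ and $y(W)\in I$.*

*The same statement holds with $y$ and $y'$ exchanged.*

*Proof.* Let $X=(-8K,-8K)$, so that $y(X)=-2K$ and $y'(X)=2K$. Repeat the given script twice, and append a leg consisting of one state at position $X$. The result has $M'=2M+1$ legs and is confined by $I$ with margin $\mu$ and bound $8K$. Apply Lemma 3 to it. This introduces $3M'+3=6M+6$ items and gives (d). With the resulting value of $L$, define

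$$I'=\big[-5(M'+2)L,\ \tfrac54L+K\big].$$

Our first leg is the leg from Lemma 3, stopped just after the addition of $B_{M'}$. Its last position is $X+LP$, where $y'=\max I'+K$. Every earlier position has the form $V+zLP$. Here either $\|V\|\le K$ and $-3M'-6\le z\le1$, or $V=X$ and $z\in\{-1,0\}$. In both cases, $y'\in I'$.

At the end of this leg, the old items have returned to their initial values. The new items that are in are $A_{M'}$, every $B_i$, and $C_{-2},\dots,C_{M'-1}$. Their vectors sum to

$$\Sigma=(3M'+7)LP+\sum_{i<M'}\delta_i.$$

Since $\sum_i\|\delta_i\|\le16M'K\le L$, we have $y'(\Sigma)\le5(M'+2)L$. Each individual vector has $y>0$ and $y'\ge K$.

Let $Y$ be the point with $y(Y)=2L$ and $y'(Y)=\min I'-K$. It equals $2LP+\lambda U$ for some $0<\lambda\le8(M'+2)L$. We start the second leg at $Y+\Sigma$. After any subset of the new items is removed, the position has $y\ge2L$ and norm at most $100(M'+2)L$. Thus Table 1 applies with $z=y/L\ge2$, where

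$$3z>2z-4+2\gamma_i\ge(z-1)+\tfrac14\qquad\text{and}\qquad z-1\ge1.$$

It follows that the removals of new items have distinct positive gains. They beat all additions of new items and both moves of every old item. Strict steps therefore remove all the new items and end at $Y$.

Before the last position of this leg, we have $\min I'\le y'\le0$. At the last position, $y'=\min I'-K$. The two legs form a closed script with bound $100(M'+2)L$, which proves (a), (b) and (c). The final statement follows by reflection. $\square$

## 5 Computing along the Path

We now specify the computation to be simulated. For even $m$, a *paired network* is a map $f:\{0,1\}^m\to\{0,1\}^m$ in which each coordinate $f_l(b)$ is either $b_{2i-1}\vee b_{2i}$ or $b_{2i-1}\wedge b_{2i}$, for some $i=i(l)$. The input to the *iteration problem* is a paired network $f$, a vector $b^0$ and an even integer $k\ge2$ written in unary. The question is whether the last coordinate equals one after $f$ is applied $2^{k+1}$ times to $b^0$. Lemma 7 in the appendix gives the standard argument that this problem is PSPACE-hard.

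**Proposition 5** *From an input to the iteration problem, we can construct in polynomial time a planar instance with $O(m+k)$ admissible items. One item, called the flag, has vector $\Lambda U$. The integer $\Lambda$ can be chosen freely above a threshold computed by the construction, without changing the other items. Starting from $x=0$, the following hold.*

*(i) If the answer is yes, then a sequence of strict steps adds the flag, and it does so for the first time after at least $2^k$ steps.*

*(ii) If the answer is no, then a sequence of strict steps that never adds the flag reaches a state in which every available move has negative gain.*

*Proof.* We first construct a reference path, and then introduce the twins and the flag.

*Wire items.* For $j=1,\dots,2m$, let $\beta_j=2m+j$. Introduce a *wire item* $j$ with constant zero and vector $a_j=\beta_j^2P+\beta_jU$. It satisfies $s_j>0$ and $|t_j|\le2s_j$. Let $H=200m^4$ and $V_j=H(P+2\beta_jU)$. Then

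$$\langle a_i,V_j\rangle=4H\big(\beta_j^2-(\beta_i-\beta_j)^2\big)\ge4H,\qquad-512m^4<Q(a_i)<0,\qquad0<\langle a_i,U\rangle\le16m.$$

Since $4H>512m^4+32m$, adding $j$ at $V_j$ or at $V_j\pm U$ has positive gain and beats every other move of a wire item, available or not. The same holds for removing $j$ at $-V_j$. Moreover, $y(V_j)=y(V_j\pm U)=H$ and $y(a_j)\ge1$. Each of these steps is therefore a leg confined along $y$ by $[-H,H]$ with margin one. Let $K_0$ be a common bound for all these legs.

Call items $1,\dots,m$ the first *bank* and items $m+1,\dots,2m$ the second bank. A *round* begins with the first bank in and the second bank out. For $i=m/2,\dots,1$ in this order, it adds the items $m+l$ with $i(l)=i$ and then removes items $2i$ and $2i-1$. It then does the same with the banks exchanged. Each addition of $j$ takes place at $V_j$, and each removal at $-V_j$. A round is a closed script with $4m$ legs.

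*Reference path.* Apply Lemma 4 to the round, and then to its own output, for $k$ applications in total. Every application after the first introduces 18 items. Since $k$ is even, we obtain a closed script with two legs that is confined along $y$. In this script, the wire items perform $2^k$ rounds.

Let $K_e$ and $\mu_e$ be the bound and margin after $e$ applications. Lemma 4(c) gives $\mu_{e+1}=K_e$ and $K_{e+1}/\mu_{e+1}=O(m^3)\,K_e/\mu_e$. Hence $K=K_k$ has polynomially many bits. All positions lie in $\frac13\mathbb Z^2$. Each application needs only the endpoints of the legs, the interval, the margin and the bound, all of which are given by explicit formulas. The construction thus takes polynomial time.

Before this script, place $m$ legs that start from $x=0$ and add item $l$ at position $V_l+(2b_l^0-1)U$, for $l=1,\dots,m$. By parts (c) and (d) of Lemma 4, adding any item from the $k$ applications has negative gain at these positions, and also at position zero. These $m$ steps therefore remain strict. After the script, place a leg consisting of one state at position $X=(8K,8K)$, where $y(X)=2K$.

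The combined script is confined along $y$ by nested intervals, with margin one and bound $8K$. Lemma 3 turns it into a single leg starting from $x=0$. We call this leg the *reference path* and take its first position as $W^0$. It has three properties.

1. Each step beats every other available move and every other move of a wire item, available or not. For steps of wire items, this was shown above. For the remaining steps, it follows from part (b) of Lemmas 3 and 4.

2. In the last state, all available moves and both moves of every wire item have negative gain. The position is zero, so a wire item has gain $Q(a_j)<0$. The items from Lemma 4 are out, and their additions have negative gain. Lemma 3(c) covers the remaining items.

3. Every position $W$ satisfies either $\langle U,W-X\rangle\le-21K$ or $\langle U,W-X\rangle=0$. The second case does occur, but only after all rounds are complete. This follows from Lemma 3(a), because $\langle U,P\rangle=0$, $\langle U,X\rangle=24K$, and $\langle U,V\rangle\le3K$ when $\|V\|\le K$.

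*Twins.* For $l=1,\dots,m$, let $d_l=(2^l,0)$ and $d_{m+l}=(0,2^l)$. With $i=i(l)$, define

$$\tau_l=\begin{cases}2^{2i-1}-1&\text{if }f_l\text{ is a disjunction},\\3\cdot2^{2i-1}-1&\text{if }f_l\text{ is a conjunction}.\end{cases}$$

For $j\in\{l,m+l\}$, introduce a *twin* of item $j$ with vector $a_j+\epsilon d_j$ and constant $-\epsilon\langle d_j,V_j+a_j\rangle-\epsilon^22^l\tau_l$. It is admissible for small $\epsilon>0$. The original item represents the bit zero, and the twin represents the bit one.

Take a state $(x,W)$ of the reference path, and replace some of the wire items that are in by their twins. The position becomes $W+\epsilon w$, where $w$ is the sum of $d_j$ over these twins. Every gain differs by $O(\epsilon)$ from the corresponding gain on the reference path. By property 1, for small $\epsilon$, the next step corresponds to the next step of the reference path. The only remaining choice is between item $j$ and its twin when $j$ is to be added. Since $Q(d_j)=0$, the gain of the twin minus the gain of the original is exactly

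$$\epsilon\langle d_j,W-V_j\rangle+\epsilon^2\big(\langle d_j,w\rangle-2^l\tau_l\big).\tag{4}$$

In the $m$ initial legs, the first term is $\epsilon(2b_l^0-1)2^{l+1}$, and it determines the sign. The first bank therefore receives the vector $b^0$.

During a round, the first term in (4) vanishes. Suppose that the round begins with the vector $b$ in the first bank. When item $m+l$ is to be added, the first bank retains exactly the bits $1,\dots,2i$, where $i=i(l)$. Thus (4) equals

$$\epsilon^22^l\Big(\sum_{u=1}^{2i}2^ub_u-\tau_l\Big).$$

The terms with $u\le2i-2$ sum to at most $2^{2i-1}-2$. The expression is therefore positive if $f_l(b)=1$ and negative if $f_l(b)=0$. The first half of the round writes $f(b)$ into the second bank. In the same way, the second half writes $f(f(b))$ into the first bank. By induction, all steps are strict, and after the last round the first bank holds the required iterate $b^*$.

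*Flag.* Give the flag the constant $-Q(\Lambda U)-\Lambda\big(\langle U,X\rangle+2\epsilon(2^m-1)\big)$. At position $W+\epsilon w$, the gain from adding it is

$$\Lambda\Big(\langle U,W-X\rangle+\epsilon\big(2w_1+w_2-2^{m+1}+2\big)\Big).$$

In the first case of property 3, this gain is negative for small $\epsilon$, whatever the value of $\Lambda>0$. In the second case, $w_2=0$ and $w_1=\sum_l2^lb_l^*$. The gain is then at least $2\Lambda\epsilon$ if $b_m^*=1$, and at most $-2\Lambda\epsilon$ otherwise. Taking $2\Lambda\epsilon$ larger than all other gains proves (i). Property 2 proves (ii).

Finally, the gains on the reference path have a common denominator and a common upper bound in absolute value, both with polynomially many bits. The constants in the $O(\epsilon)$ terms have such a bound as well. Suitable values of $\epsilon$ and of the threshold for $\Lambda$ can therefore be computed in polynomial time. $\square$

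## 6 Connection to Two Customer Types

It remains to realize the planar instance as an assortment problem. Each item becomes a product with very small weights. We also introduce *large* products of three kinds. The optimal assortment consists of many *premium* products, each of which earns little alone. The heuristic first takes a *decoy*, which draws the first customer type away from the premium products. It then takes a *latch*, which makes it unprofitable to remove the decoy. Only the flag makes it profitable to remove the latch.

*Proof of Theorem 2.* By Lemma 7, we can start with the instance from Proposition 5. Let $n_0$ be its number of items. After replacing $c_j$ with $c_j+\langle a_j,W^0\rangle$, the objective (1) equals, up to a constant,

$$\Phi(x)=c\cdot x+(s\cdot x)(t\cdot x).$$

*The instance.* Define

$$p_j=s_j+\frac{t_j}2+\sqrt{s_j^2+\frac{t_j^2}4},\qquad q_j=p_j-t_j,\qquad\phi_j=2s_j+3q_j-\frac32p_j.$$

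Both $p_j$ and $q_j$ exceed $s_j$. Direct calculation and admissibility give

$$p_j-q_j=t_j,\qquad\frac{p_jq_j}{p_j+q_j}=s_j,\qquad0<q_j<4p_j.\tag{5}$$

For the flag, $\phi_j=(\frac32\sqrt2-1)\Lambda>\Lambda$. Choose $\Lambda$ above its threshold and above twice the sum of $|\phi_j|$ over the other items. With $\theta=\Lambda/10$, we have

$$\phi\cdot x>5\theta\ \text{ if the flag is in},\qquad\phi\cdot x<5\theta\ \text{ otherwise}.\tag{6}$$

To obtain rational data, round each $p_j$, keep $q_j=p_j-t_j$, and redefine $s_j$ by (5) and $\phi_j$ by its formula. Polynomially many bits of precision preserve the inequalities in (5) and (6), as well as all strict comparisons in Proposition 5.

Let $h=\max\{h_0,10n_0\}$, where $h_0\ge6$ is a sufficiently large integer that does not depend on the input. Let $\tilde c_j=c_j+\theta(2p_j+3q_j)$. For a small $\eta>0$, we use the products in Table 2. The revenues of the small products lie in $(1/2,2)$ when $\eta$ is small enough.

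| Product | Revenue | Weight for type 1 | Weight for type 2 |
|---|---|---|---|
| Premium ($h$ copies) | $h+4$ | $1/h$ | $0$ |
| Decoy | $2$ | $2h-2$ | $0$ |
| Latch | $1+4\eta\theta$ | $2h$ | $3$ |
| Small product $j$ | $\dfrac34+\dfrac{p_j+\eta\tilde c_j}{p_j+q_j}$ | $4h\eta p_j$ | $4\eta q_j$ |

Table 2: The assortment instance, with $\alpha^1=\alpha^2=1/2$.

We work with $\Psi=2F=R^1+R^2$, and we let $x$ describe only the small products. The error terms below refer to $\eta\to0$ and are uniform in $x$.

*The first iterations.* Set $\eta=0$, and suppose that a fraction $\xi$ of the premium products is offered. According to whether neither the decoy nor the latch, only the decoy, only the latch, or both are offered, $\Psi$ equals

$$\Psi_0(\xi)=\frac{(h+4)\xi}{1+\xi},\qquad\Psi_{\rm d}(\xi)=\frac{4h-4+(h+4)\xi}{2h-1+\xi},$$

$$\Psi_{\rm l}(\xi)=\frac{2h+(h+4)\xi}{2h+1+\xi}+\frac34,\qquad\Psi_{\rm dl}(\xi)=\frac{6h-4+(h+4)\xi}{4h-1+\xi}+\frac34.$$

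As $h\to\infty$, the last three functions converge to $2+\xi/2$, $7/4+\xi/2$ and $9/4+\xi/4$. The convergence is uniform on $[0,1]$ and holds for the derivatives too. We also have $\Psi_0(1/h)\to1$. Thus, for $h\ge h_0$, the heuristic adds the decoy first and the latch second.

For every $h$, we have $\Psi_{\rm d}(1)=\Psi_{\rm dl}(1)=5/2$. For $h\ge h_0$, the difference $\Psi_{\rm d}-\Psi_{\rm dl}$ is strictly increasing, so it is negative when $\xi<1$. In addition, $\Psi_{\rm l}<\Psi_{\rm dl}$, and all four functions are strictly increasing. Hence the heuristic next adds all premium products.

These choices persist for small $\eta>0$, because all gains change by $O(\eta)$. The heuristic therefore reaches the assortment consisting of all large products, with $x=0$.

*The simulation.* Suppose that all large products are offered. The second identity in (5) gives

$$R^1=\frac74+\eta\,\frac{2\theta-s\cdot x+\eta\,\Gamma_1}{1+\eta\,p\cdot x},\qquad R^2=\frac34+\eta\,\frac{3\theta+s\cdot x+\eta\,\Gamma_2}{1+\eta\,q\cdot x},$$

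where $\Gamma_1=\sum_j\tilde c_jx_j\,p_j/(p_j+q_j)$ and $\Gamma_2=\tilde c\cdot x-\Gamma_1$. Expanding the fractions and using $p-q=t$, we obtain

$$\Psi=\frac52+5\eta\theta+\eta^2\,\Phi(x)+O(\eta^3).\tag{7}$$

If the latch is removed, the value becomes

$$\frac52-2\eta\Big(s\cdot x+\frac34p\cdot x\Big)+4\eta\Big(s\cdot x+\frac34q\cdot x\Big)+O(\eta^2)=\frac52+\eta\,\phi\cdot x+O(\eta^2).\tag{8}$$

By (6), removing the latch is unprofitable while the flag is out. Removing any other large product loses an amount bounded away from zero as $\eta\to0$. By (7), the heuristic therefore follows the strict steps of Proposition 5. If the answer is no, it stops with $\Psi=5/2+O(\eta)$.

*The last iterations.* If the answer is yes, the heuristic adds the flag. By (6), (7) and (8), removing the latch now has a positive gain of order $\eta$, whereas the moves of small products gain $O(\eta^2)$. The latch is removed. The next move removes the decoy, since this gains $(h-1)/2+O(\eta)$ and every other move gains at most $O(\eta)$.

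The large products that remain are exactly the premium products. At $\eta=0$, this is the unique best choice of large products, so no large product moves again. With this choice,

$$\Psi=\frac{h+4}2+\eta\sum_jx_j\Big[2hp_j\Big(r_j-\frac{h+4}2\Big)+4q_jr_j\Big]+O(\eta^2).$$

Since $r_j<2$ and $q_j<4p_j$, each bracket is less than $(32-h^2)p_j<0$. The heuristic removes all small products and stops. The same expansion shows that, whether the answer is yes or no, the premium products alone form the optimal assortment. This proves (i) and gives $Z^*=(h+4)/4$.

*The ratios and the size of the instance.* We have $n=h+2+n_0\le1.1(h+4)$. An assortment with $\Psi=5/2+O(\eta)$ earns a fraction $(5+O(\eta))/(h+4)\le6/n$ of the optimum, which proves (ii).

All products other than the premium products have revenue at most two. Hence $\max R^1=(h+4)/2$ and $\max R^2\le2$. It follows that $\hat Z/Z^*\le1+4/(h+4)\le1+5/n$.

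The constants in the error terms are at most exponential in a polynomial of the input length. Each strict inequality that we need to preserve has a rational margin with polynomially many bits. We can thus take $\eta=2^{-\pi}$, where $\pi$ is a sufficiently large polynomial in the input length, and the reduction runs in polynomial time. $\square$

A natural response to Theorem 2 is to limit the number of iterations. The same construction shows how much such a limit can cost.

**Corollary 6** *For infinitely many $n$, there is an instance with two customer types, $n$ products and encoding length polynomial in $n$ on which the greedy heuristic has expected revenue at most $6Z^*/n$ for its first $2^{\Omega(n)}$ iterations and ends at an optimal assortment.*

*Proof.* Take $m=2$, $f_1(b)=f_2(b)=b_1\vee b_2$ and $b^0=(1,1)$. The answer is yes for every $k$, and $n=\Theta(k)$. At least $2^k$ iterations precede the addition of the flag. Throughout these iterations, $\Psi\le5/2+O(\eta)$. $\square$

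High precision is necessary for these results. Suppose that all revenues and weights are multiples of $1/B$ and are at most $B$. The numerators and denominators of $R^1$ and $R^2$ then take a number of values that is polynomial in $n$ and $B$. Since $F$ increases strictly, the number of iterations is also polynomial in $n$ and $B$.

Large revenues and small no purchase probabilities, on the other hand, serve only to widen the gap. The analysis of the heuristic also applies with $h=h_0$. Deciding whether it ends at an optimal assortment therefore remains PSPACE-complete when all revenues lie in a fixed positive range and all no purchase probabilities exceed a fixed positive constant.

## 7 Conclusions

With one customer type, the greedy heuristic is exact and takes a linear number of iterations. With two types, it is PSPACE-hard to tell whether the heuristic is exact or loses a factor proportional to the number of products, even when a nearly exact upper bound is readily available. These are worst case results, and they are consistent with the good performance observed on random instances.

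Our construction depends on the rule that the most profitable move is always made. It leaves open whether, with two customer types, another rule always finishes in polynomial time, and whether some locally optimal assortment can be found in polynomial time by any method.

## A Appendix: Iterating a Paired Network

The PSPACE-hardness of iterating a monotone circuit is known; see Goles et al. (2016). We include the argument to obtain the exact form used in Section 5. The method for removing negations goes back to Goldschlager (1977).

**Lemma 7** *The iteration problem is PSPACE-hard.*

*Proof.* Consider a deterministic machine that decides a language in polynomial space and stays in its final configuration after halting. Encode its configurations in binary, with one bit indicating acceptance, and store each bit together with its complement. By De Morgan's laws, one transition is computed by a circuit of polynomial size whose gates are conjunctions and disjunctions with two inputs.

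Insert identity gates $u\wedge u$ so that the circuit is layered, its first layer reads every configuration bit, and its depth $d$ is a power of two. Connect the outputs back to the inputs of the first layer.

Give gate $i$ the input wires $2i-1$ and $2i$. Let $f_l$ be the output of the gate that feeds wire $l$. The map $f$ is a paired network. If the input wires of the first layer hold a configuration, then after $d$ applications of $f$ they hold the next configuration, regardless of the values on the other wires.

Number the gates so that the last wire enters the first layer and carries the acceptance bit. Let $b^0$ place the initial configuration on the first layer and zeros elsewhere. Choose an even $k\ge2$ such that $2^{k+1}/d$ is an integer at least as large as the number of configurations. This $k$ is polynomial in the length of the word, and the answer to the iteration problem is yes exactly when the machine accepts. $\square$
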